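\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A short proof of the optimal linear response formulae for Markov
Hilbert--Schmidt integral operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Markov operators on $[0,1]$ with an $L^2$ kernel. Under a mixing
assumption and a nondegeneracy condition, Antown, Froyland and Galatolo found
the unique admissible kernel perturbation of unit $L^2$ norm that maximises the
linear response of an observable. We give a short, self-contained proof of their
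theorem, in which one application of the Fredholm alternative replaces the
spectral and duality arguments on $L^2$ and $L^1$. In place of mixing, the proof
needs only the absence of nonzero invariant functions of zero average. It also
shows that the optimiser is bounded when the kernel and the observable are
bounded, without the original assumption of compactness on $L^1$. Their three
companion theorems, on eigenvalues and on maps with additive Lipschitz noise,
follow in a few lines under the corresponding nondegeneracy conditions.
\end{abstract}

\noindent[{\bf MSC2020}]: 37H30, 47A55, 47B10, 60J05

\section{Introduction}

The long-run average of an observable along a stochastic dynamical system is
determined by a fixed point of the transfer operator. A small change in the
system moves this fixed point, and the first-order change is called the
\emph{linear response}. The \emph{optimal response} problem asks which
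perturbation of a given size raises the average fastest. One can ask the same
question about the eigenvalues that govern the rate of mixing.

For finite Markov chains these problems were solved with Lagrange multipliers by
Antown, Dragi\v{c}evi\'c and Froyland \cite{ADF}. Antown, Froyland and Galatolo
\cite{AFG} extended the method to operators
\[
L_0f(x)=\int_0^1 k_0(x,y)f(y)\,dy,\qquad k_0\in L^2([0,1]^2).
\]
Their first main result \cite[Theorem 5.4]{AFG} gives a closed formula for the
optimal kernel perturbation, together with its uniqueness and conditions for its
boundedness. This theorem is our main subject.

Later work treats expanding and hyperbolic maps \cite{FG,GN,FP}, stochastic
differential equations \cite{DGJ,DFGJN} and data-driven models \cite{FGP}. Along
the way the final optimisation step has been simplified. Galatolo and Ni
\cite[Proposition 4]{GN} observed that on the unit ball of a Hilbert space the
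optimiser is the normalised Riesz representative of the objective, so that no
multipliers are needed; see also \cite{DGJ,DFGJN}. For matrices, Santos
Guti\'errez, Zagli and Carigi \cite[Appendix D]{SZC} describe the optimiser as a
projection onto the space cut out by the linear constraints. We use both ideas.

Inserting them into the proof of \cite[Theorem 5.4]{AFG} leaves its operator
theory untouched. That part has three stages:
\begin{enumerate}
\item[(i)] a spectral gap on $L^2$, used to invert $\Id-L_0$ on functions of
zero average \cite[Theorem 2.2]{AFG};
\item[(ii)] an inversion of $\Id-L_0^*$ on another hyperplane, by the Fredholm
alternative, the closed range theorem and the inverse mapping theorem
\cite[Lemma A.1]{AFG};
\item[(iii)] for boundedness, a repetition of (i) on $L^1$ and of (ii) on
$L^\infty$, under the extra assumption that $L_0$ is compact on $L^1$
\cite[Appendix A]{AFG}.
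\end{enumerate}

In the present paper we replace (i) and (ii) by the inversion of one operator,
$f\mapsto f-L_0f+\int f$, whose injectivity is immediate. We remove (iii)
altogether: the function $u=(\Id-L_0^*)^{-1}c$ associated with the observable
$c$ satisfies $u=c+L_0^*u$, and the right-hand side is bounded when $c$ and
$k_0$ are. What remains is to subtract an average and complete a square. As a
by-product, the mixing assumption is weakened, compactness on $L^1$ is dropped,
and the nondegeneracy condition becomes necessary and sufficient for a nonzero
response.

The rank-one correction is a classical device for finite Markov chains, see
Kemeny \cite{Ke}, and the perturbation identity \eqref{eq:pert} below is a form
of Schweitzer's \cite{Sch}. The use of the Poisson equation $u-L_0^*u=c$ in
perturbation theory is also well established, see e.g.\ \cite{GM}. Our
contribution is the short proof that these tools give, and the weaker hypotheses
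that come with it.

The paper is arranged as follows. In Section \ref{sec:resp} we construct the
invariant function and both resolvents (Lemma \ref{lem:A}) and deduce linear
response. In Section \ref{sec:kernel} we prove the main result, Theorem
\ref{thm:main}, which contains \cite[Theorem 5.4]{AFG} and depends only on
Lemmas \ref{lem:A} and \ref{lem:centre}. We then obtain \cite[Theorem 5.6]{AFG}
on the mixing rate. In Section \ref{sec:map} we obtain \cite[Theorems 7.4 and
7.7]{AFG} on map perturbations. Appendix \ref{app} explains the dynamical
meaning of the objectives in these three companion theorems. No result of
\cite{AFG} is used in our proofs.

\section{Linear response and the Poisson equation for compact operators}
\label{sec:resp}

Let $m$ be Lebesgue measure, $L^p=L^p([0,1],\mathbb R)$, and
$V=\{f\in L^2:\int f\,dm=0\}$. We use $\langle\cdot,\cdot\rangle$ and
$\|\cdot\|_p$ for functions on both $[0,1]$ and $[0,1]^2$. We rely on two
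textbook facts.
\begin{itemize}
\item \emph{The Fredholm alternative.} If $K:L^2\to L^2$ is compact and $\Id-K$
is injective, then $\Id-K$ is bijective with bounded inverse
\cite[Theorem 6.6 and Corollary 2.7]{Br}.
\item For $k\in L^2([0,1]^2)$, the operator $L[k]f(x)=\int k(x,y)f(y)\,dy$ is
compact on $L^2$ and has norm at most $\|k\|_2$ \cite[Proposition II.4.7]{Co}.
By Fubini's theorem its adjoint has kernel $k(y,x)$.
\end{itemize}

Let $L_0:L^2\to L^2$ preserve the integral, that is, $L_0^*\one=\one$. Our
assumption on the dynamics is
\begin{itemize}
\item[(A0)] if $g\in V$ and $L_0g=g$, then $g=0$.
\end{itemize}
It is implied by the mixing assumption of \cite{AFG}, namely
\begin{itemize}
\item[(A1)] $\|L_0^ng\|_2\to0$ for every $g\in V$.
\end{itemize}

\begin{lemma}\label{lem:A}
Let $L_0:L^2\to L^2$ be compact and integral preserving, and assume (A0). Then
\[
A_0f:=f-L_0f+\langle f,\one\rangle\one
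\]
has a bounded inverse on $L^2$, and the following hold.
\begin{enumerate}
\item[(a)] $f_0:=A_0^{-1}\one$ is the unique fixed point of $L_0$ with integral
$1$.
\item[(b)] $\Id-L_0:V\to V$ is bijective, with bounded inverse $A_0^{-1}|_V$.
\item[(c)] For every $c\in L^2$ with $c\perp f_0$ there is a unique $u\in L^2$
with $u\perp f_0$ and
\begin{equation}\label{eq:poisson}
u-L_0^*u=c.
\end{equation}
We write $u=(\Id-L_0^*)^{-1}c$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\langle A_0f,\one\rangle=\langle f,\one\rangle$, we have
\[
A_0f=g\quad\Longleftrightarrow\quad
\langle f,\one\rangle=\langle g,\one\rangle\ \text{ and }\
f-L_0f=g-\langle g,\one\rangle\one .
\]
Taking $g=0$ shows that (A0) is equivalent to injectivity of $A_0$. As $\Id-A_0$
is compact, $A_0$ has a bounded inverse by the Fredholm alternative. Taking
$g=\one$ gives (a), and taking $g\in V$ gives (b).

Adding a constant to $u$ does not affect \eqref{eq:poisson}, and
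$\langle\one,f_0\rangle=1$. So for (c) it suffices to show that
\eqref{eq:poisson} has exactly one solution $v$ in $V$. On $V$ the equation
reads $A_0^*v=c$. The only candidate is $v=(A_0^{-1})^*c$, and it lies in $V$
because $\langle v,\one\rangle=\langle c,f_0\rangle=0$.
\end{proof}

The same operator gives the linear response formula, which motivates the
objective of Section \ref{sec:obs}.

\begin{proposition}[Linear response]\label{prop:LR}
Let $L_\delta$, $\delta\in[0,\bar\delta)$, be compact integral-preserving
operators on $L^2$, with $L_0$ satisfying (A0). Suppose that, as $\delta\to0$,
$L_\delta\to L_0$ in operator norm and $(L_\delta-L_0)f_0/\delta\to\hat f$ in
$L^2$. Then for small $\delta$ the operator $L_\delta$ has a unique fixed point
$f_\delta$ with integral $1$, and
$(f_\delta-f_0)/\delta\to(\Id-L_0)^{-1}\hat f$ in $L^2$.
\end{proposition}

\begin{proof}
Put $A_\delta=A_0-(L_\delta-L_0)$. By the Neumann series, $A_\delta$ is
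invertible for small $\delta$ and $A_\delta^{-1}\to A_0^{-1}$ in norm. In
particular $L_\delta$ satisfies (A0), and Lemma \ref{lem:A}(a) gives
$f_\delta=A_\delta^{-1}\one=A_\delta^{-1}A_0f_0$. Hence
\begin{equation}\label{eq:pert}
f_\delta-f_0=A_\delta^{-1}(L_\delta-L_0)f_0 .
\end{equation}
Divide by $\delta$ and let $\delta\to0$. Since $V$ is closed, $\hat f\in V$, and
Lemma \ref{lem:A}(b) identifies the limit.
\end{proof}

\begin{remark}
Theorem 2.2 of \cite{AFG} makes two further claims, which we do not need but
which follow quickly. First, every compact integral-preserving operator has a
nonzero fixed point: either (A0) fails or Lemma \ref{lem:A}(a) applies. Second,
(A1) implies exponential contraction on $V$. Indeed, the operators $L_0^n|_V$
are uniformly bounded by the Banach--Steinhaus theorem, so they tend to zero
uniformly on the relatively compact set $L_0\{g\in V:\|g\|_2\le1\}$. Thus some
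power of $L_0|_V$ has norm less than $1$.
\end{remark}

\section{Explicit formulae for optimal kernel perturbations}\label{sec:kernel}

From now on $L_0=L[k_0]$, where $k_0\in L^2([0,1]^2)$ is real and
$\int k_0(x,y)\,dx=1$ for a.e.\ $y$. We call such kernels \emph{integral
preserving}. They include all stochastic kernels in $L^2([0,1]^2)$.

\subsection{The admissible perturbations}

Fix a measurable set $F\subseteq[0,1]^2$, with sections $F^y=\{x:(x,y)\in F\}$,
and let
\begin{align*}
V_{\ker}&=\Big\{h\in L^2([0,1]^2):\int h(x,y)\,dx=0\text{ for a.e.\ }y\Big\},\\
H_F&=\{h\in V_{\ker}: h=0\text{ a.e.\ outside }F\}.
\end{align*}
The choice made in \cite{AFG} is $F=F_l=\{k_0\ge l\}$ with $l>0$, and $H_F$ is
then the space denoted there by $V_{\ker}\cap S_{k_0,l}$.

For $G\in L^2([0,1]^2)$ define
\[
\mu_G(y)=\frac1{m(F^y)}\int_{F^y}G(z,y)\,dz,\qquad
\Pi G(x,y)=\one_F(x,y)\big(G(x,y)-\mu_G(y)\big).
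\]
Here and below an average over a null set is taken to be $0$. Both functions are
measurable by Fubini's theorem.

\begin{lemma}\label{lem:centre}
We have $\Pi G\in H_F$, and $\langle h,G\rangle=\langle h,\Pi G\rangle$ for all
$h\in H_F$.
\end{lemma}

\begin{proof}
For a.e.\ $y$ we have $\int\Pi G\,dx=0$ and
\[
\int(\Pi G)^2\,dx=\int_{F^y}G^2\,dx-m(F^y)\mu_G(y)^2\le\int G^2\,dx,
\]
so $\Pi G\in H_F$. If $h\in H_F$, then
$\int h\,(G-\Pi G)\,dx=\mu_G(y)\int h\,dx=0$ for a.e.\ $y$. Now integrate in
$y$.
\end{proof}

All our optimisation problems are settled by completing a square. In a real
inner product space, if $M\ne0$ and $\|h\|=1$, then
\begin{equation}\label{eq:square}
\langle h,M\rangle=\|M\|-\frac{\|M\|}{2}\,\bigg\|h-\frac{M}{\|M\|}\bigg\|^2 .
\end{equation}
Thus $M/\|M\|$ is the unique maximiser of $\langle\cdot,M\rangle$ on the unit
sphere.

\subsection{Maximising the response of an observable}\label{sec:obs}

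Assume (A0). For $h\in V_{\ker}$ we have $L[h]f_0\in V$, so we may set
\[
R(h)=(\Id-L_0)^{-1}L[h]f_0\in V .
\]
By Proposition \ref{prop:LR}, $\langle c,R(h)\rangle$ is the derivative at
$\delta=0$ of $\int cf_\delta\,dm$ along any family of integral-preserving
kernels $k_\delta=k_0+\delta h+o(\delta)$ in $L^2([0,1]^2)$. Adding a constant
to $c$ does not change this number, so we take $c\perp f_0$.

\begin{problem}\label{prob:obs}
Given $c\in L^2$ with $c\perp f_0$, maximise $\langle c,R(h)\rangle$ over
$h\in H_F$ with $\|h\|_2=1$.
\end{problem}

\begin{theorem}\label{thm:main}
Let $k_0\in L^2([0,1]^2)$ be integral preserving, with $L_0$ satisfying (A0).
Let $c\in L^2$, $c\perp f_0$, and $u=(\Id-L_0^*)^{-1}c$. Assume that
\begin{itemize}
\item[(N)] for all $y$ in a set of positive measure, $f_0(y)\neq0$ and $u$ is
not a.e.\ constant on $F^y$.
\end{itemize}
Then Problem \ref{prob:obs} has exactly one solution,
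\begin{equation}\label{eq:opt}
\dot k(x,y)=\one_F(x,y)\,\frac{f_0(y)}{\alpha}
\bigg(u(x)-\frac1{m(F^y)}\int_{F^y}u(z)\,dz\bigg),
\end{equation}
where $\alpha>0$ is determined by $\|\dot k\|_2=1$ and equals the maximal
response. If $k_0$ and $c$ are essentially bounded, so is $\dot k$.

If (N) fails, then $\langle c,R(h)\rangle=0$ for every $h\in H_F$.
\end{theorem}

\begin{proof}
\emph{The objective.} Put $G(x,y)=u(x)f_0(y)$, which lies in $L^2([0,1]^2)$. By
\eqref{eq:poisson}, for every $h\in V_{\ker}$,
\begin{equation}\label{eq:dual}
\langle c,R(h)\rangle=\langle u,(\Id-L_0)R(h)\rangle
=\langle u,L[h]f_0\rangle=\langle h,G\rangle .
\end{equation}
By Lemma \ref{lem:centre}, on $H_F$ this equals $\langle h,\Pi G\rangle$, and
$\Pi G\in H_F$.

\emph{Optimality and uniqueness.} The function $\Pi G$ is the right-hand side of
\eqref{eq:opt} without the factor $1/\alpha$. Its section at $y$ vanishes a.e.\
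exactly when $f_0(y)=0$ or $u$ is a.e.\ constant on $F^y$. So if (N) fails, then
$\Pi G=0$ and the objective vanishes. If (N) holds, then
$\alpha=\|\Pi G\|_2>0$, and by \eqref{eq:square} the unique maximiser is
$\Pi G/\alpha$, with value $\alpha$.

\emph{Boundedness.} From $f_0=L_0f_0$ and $u=c+L_0^*u$ we get
\[
\|f_0\|_\infty\le\|k_0\|_\infty\|f_0\|_1,\qquad
\|u\|_\infty\le\|c\|_\infty+\|k_0\|_\infty\|u\|_1 .
\]
Since $f_0,u\in L^2\subset L^1$, both bounds are finite when $k_0$ and $c$ are
bounded. Finally, $\|\dot k\|_\infty\le2\|f_0\|_\infty\|u\|_\infty/\alpha$.
\end{proof}

The identity \eqref{eq:dual} and the cancellation in Lemma \ref{lem:centre} also
occur in \cite[Appendix A]{AFG}, where they are used to check a first-order
Lagrange condition.

\begin{remark}
To recover \cite[Theorem 5.4]{AFG}, take $F=F_l$. That theorem assumes (A1),
which implies (A0). It also assumes that, for all $y$ in a set of positive
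measure, $f_0(y)>0$ and both $u^+$ and $u^-$ have positive integral over
$F_l^y$. Then $u$ is not a.e.\ constant on $F_l^y$, so (N) holds. Its
boundedness statement assumes that $k_0$ and $c$ are bounded and, in addition,
that $L_0$ is compact on $L^1$.
\end{remark}

\begin{remark}
Our hypotheses on $L_0$ are strictly weaker. Let $k_0(x,y)=2$ when $x$ and $y$
lie in different halves of $[0,1]$, and $k_0(x,y)=0$ otherwise. The fixed points
of $L_0$ are the constants and $-1$ is an eigenvalue, so (A0) holds and (A1)
fails.

Next let $k_0(x,y)=1+\frac12\sin(2\pi nx)$ for $y\in I_n=(2^{-n},2^{1-n}]$,
$n\ge1$. This stochastic kernel is bounded, and (A1) holds because
$\|L_0g\|_2\le\frac12\|g\|_2$ on $V$. But the sequence
$L_0(2^n\one_{I_n})=1+\frac12\sin(2\pi nx)$ has no convergent subsequence in
$L^1$, so $L_0$ is not compact on $L^1$.
\end{remark}

\subsection{Maximising the response of the mixing rate}\label{sec:mix}

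Let $\lambda_0$ be an eigenvalue of $L_0$ on $L^2([0,1],\mathbb C)$. Let $e$ and
$\hat e$ be eigenfunctions of $L_0$ and $L_0^*$ respectively, each with
eigenvalue $\lambda_0$ or $\overline{\lambda_0}$. The function $E$ of
\cite[Section 4.3]{AFG} can be written as
\begin{equation}\label{eq:E}
E(x,y)=\Re\big(\overline{\lambda_0}\,\hat e(x)\,\overline{e(y)}\big).
\end{equation}
When $\lambda_0\ne0$ is algebraically simple and $e,\hat e$ are chosen as in
Lemma \ref{lem:eig}, the number $\langle h,E\rangle/|\lambda_0|^2$ is the
response of $\log|\lambda_0|$ in the direction $h$. The optimisation itself does
not depend on these conditions.

\begin{problem}\label{prob:mix}
Minimise $\langle h,E\rangle$ over $h\in H_F$ with $\|h\|_2=1$.
\end{problem}

\begin{theorem}\label{thm:mix}
Assume that, for all $y$ in a set of positive measure, $E(\cdot,y)$ is not a.e.\
constant on $F^y$. Then Problem \ref{prob:mix} has exactly one solution,
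\[
\dot k(x,y)=\frac{\one_F(x,y)}{\alpha}
\bigg(\frac1{m(F^y)}\int_{F^y}E(z,y)\,dz-E(x,y)\bigg),
\qquad\alpha=\|\Pi E\|_2>0 .
\]
If $k_0$ is essentially bounded, so is $\dot k$.
\end{theorem}

\begin{proof}
The assumption says that $\Pi E\ne0$. Apply Lemma \ref{lem:centre}, and then
\eqref{eq:square} with $M=-\Pi E$. Since $E\ne0$ we have $\lambda_0\ne0$. If
$k_0$ is bounded, then so are $|e|=|L_0e|/|\lambda_0|$ and
$|\hat e|=|L_0^*\hat e|/|\lambda_0|$, and hence so are $E$ and $\dot k$.
\end{proof}

With $F=F_l$ this contains \cite[Theorem 5.6]{AFG}, where $E(\cdot,y)$ is
required to take both signs on $F_l^y$ for all $y$ in a set of positive measure.

\section{Explicit formulae for optimal map perturbations}\label{sec:map}

Let $T_0:[0,1]\to[0,1]$ be Borel measurable, and let $\rho$ be a Lipschitz
probability density on $\mathbb R$ supported in $[-1,1]$. As in
\cite[Section 6]{AFG}, consider the process $x_{n+1}=\pi(T_0(x_n)+\omega_n)$,
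where the $\omega_n$ are i.i.d.\ with density $\rho$ and
$\pi(x)=\operatorname{dist}(x,2\mathbb Z)$ reflects at the boundary. The
$\pi$-preimages of $x\in(0,1)$ in $[-1,2]$ are $x$, $-x$ and $2-x$, so the
transition kernel is
\begin{equation}\label{eq:noise}
k_0(x,y)=\rho(x-T_0(y))+\rho(-x-T_0(y))+\rho(2-x-T_0(y)).
\end{equation}
Let $\mathcal P(x,y)$ be the same expression with $\rho'$ in place of $\rho$.
Both kernels are essentially bounded, and
\[
\int_0^1k_0(x,y)\,dx=\int_{\mathbb R}\rho=1,\qquad
\int_0^1\mathcal P(x,y)\,dx=\int_{\mathbb R}\rho'=0 .
\]
To a direction $S\in L^2$ for the map we associate the kernel
\[
h_S(x,y)=-\mathcal P(x,y)S(y),\qquad h_S\in V_{\ker}.
\]
It is the derivative of \eqref{eq:noise} in that direction (Lemma
\ref{lem:map}).

Fix a measurable set $\widetilde F\subseteq[0,1]$; in \cite{AFG} it is
$\{\ell\le T_0\le1-\ell\}$. Call $S\in L^2$ \emph{feasible} if $\|S\|_2=1$ and
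$S=0$ a.e.\ outside $\widetilde F$.

\begin{problem}\label{prob:mapobs}
Given $c\in L^2$ with $c\perp f_0$, maximise $\langle c,R(h_S)\rangle$ over
feasible $S$.
\end{problem}

\begin{problem}\label{prob:mapmix}
With $E$ as in \eqref{eq:E}, minimise $\langle h_S,E\rangle$ over feasible $S$.
\end{problem}

\begin{theorem}\label{thm:map}
Let $k_0$ be given by \eqref{eq:noise}, with $L_0$ satisfying (A0). For Problem
\ref{prob:mapobs} put $u=(\Id-L_0^*)^{-1}c$ and
\[
M(y)=-\one_{\widetilde F}(y)\,f_0(y)\int_0^1\mathcal P(x,y)u(x)\,dx,
\]
and for Problem \ref{prob:mapmix} put
\[
M(y)=\one_{\widetilde F}(y)\int_0^1\mathcal P(x,y)E(x,y)\,dx .
\]
In either case, if $M\neq0$ in $L^2$, then $\dot T=M/\|M\|_2$ is the unique
solution, and $\dot T\in L^\infty$.
\end{theorem}

\begin{proof}
Since $k_0$ is bounded, so are $f_0$ and $E$, by the estimates in the proofs of
Theorems \ref{thm:main} and \ref{thm:mix}. As $\mathcal P$ is bounded and
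$u\in L^1$, we get $M\in L^\infty$ in both cases. For feasible $S$, equation
\eqref{eq:dual} and Fubini's theorem give
$\langle c,R(h_S)\rangle=\langle S,M\rangle$ in the first case. In the second,
Fubini's theorem gives $\langle h_S,E\rangle=-\langle S,M\rangle$. Since $M$
vanishes outside $\widetilde F$, \eqref{eq:square} completes the proof.
\end{proof}

The nondegeneracy hypotheses of \cite[Theorems 7.4 and 7.7]{AFG} give
$M(y)\ne0$ on a set of positive measure, so both theorems follow.

\appendix
\section{The objectives of Problems \ref{prob:mix}--\ref{prob:mapmix} as
derivatives}\label{app}

The two standard computations below are not used in the proofs above. They show
that the remaining objectives are linear responses.

\begin{lemma}\label{lem:eig}
Let $k_\delta=k_0+\delta h+o(\delta)$ be real kernels in $L^2([0,1]^2)$, and let
$\lambda_0\ne0$ be an algebraically simple eigenvalue of $L_0$. Choose $e$ and
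$\hat e$ with $L_0\bar e=\lambda_0\bar e$, $L_0^*\hat e=\lambda_0\hat e$ and
$\int\hat e\,\bar e\,dm=1$. Then the eigenvalue $\lambda_\delta$ of
$L_\delta=L[k_\delta]$ near $\lambda_0$ satisfies
\[
\frac{d}{d\delta}\log|\lambda_\delta|\,\Big|_{\delta=0}
=\frac{\langle h,E\rangle}{|\lambda_0|^2}.
\]
\end{lemma}

\begin{proof}
An isolated, algebraically simple eigenvalue persists under perturbations of
small norm, and both it and its eigenprojection vary continuously
\cite[IV, \S\S3.4--3.5]{Ka}. So $L_\delta\phi_\delta=\lambda_\delta\phi_\delta$
with $\lambda_\delta\to\lambda_0$ and $\phi_\delta\to\bar e$. Integrating
against $\hat e$ gives
\[
(\lambda_\delta-\lambda_0)\int\hat e\,\phi_\delta\,dm
=\int\hat e\,(L_\delta-L_0)\phi_\delta\,dm .
\]
Hence $(\lambda_\delta-\lambda_0)/\delta$ tends to
$\dot\lambda=\iint h(x,y)\hat e(x)\overline{e(y)}\,dx\,dy$. The derivative of
$\log|\lambda_\delta|$ is
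$\Re(\overline{\lambda_0}\dot\lambda)/|\lambda_0|^2$, as claimed.
\end{proof}

\begin{lemma}\label{lem:map}
Let $T_\delta=T_0+\delta S+t_\delta$ be Borel maps of $[0,1]$, with $S\in L^2$
and $\|t_\delta\|_2=o(\delta)$. Define $k_\delta$ by \eqref{eq:noise} with
$T_\delta$ in place of $T_0$. Then $k_\delta=k_0+\delta h_S+o(\delta)$ in
$L^2([0,1]^2)$.
\end{lemma}

\begin{proof}
We follow the argument of \cite[Proposition 6.2]{AFG}. Let $K$ be the Lipschitz
constant of $\rho$. Deleting $t_\delta$ from the formula for $k_\delta$ changes
it by at most $3K|t_\delta(y)|$, which is $o(\delta)$ in $L^2$. After this
change, the difference quotient $(k_\delta-k_0)/\delta$ converges a.e.\ to $h_S$
and is bounded by $3K|S(y)|$. By dominated convergence it converges in
$L^2([0,1]^2)$.
\end{proof}

\end{document}
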